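# THE PRICE OF RE-READING THE TABLE: MINIMAX RATES FOR DIAGNOSIS AND CONVEX REVISION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A tabular foundation model that is fine-tuned at task time uses one table both as evidence for its updates and as context for its predictions. DrTab certifies a first update in this setting, but does not determine how much of the available improvement can be recovered. We answer this question for convex adapter losses in DrTab's mean-summary context model, with bounded gradients and smoothness imposed on every query loss. Normalize the gradient bound, smoothness, and adaptation radius to one, and let each of $N$ context rows have influence at most $\beta\in[1/N,1]$ on the gradient. In unrestricted dimension, the minimax expected excess of the full-context objective is

$$\Theta\big(N^{-1/2}+\beta^{2/3}\big).$$

The lower bound covers every procedure that outputs an adapter and needs only $O(N)$ adapter parameters. Cross-fitted gradient descent with enough folds attains the rate. We also show that the minimax error of gradient diagnosis after $t$ leave-one-out gradient steps is $\Theta(N^{-1/2}+(t+1)\beta)$ for convex losses and $\Theta(N^{-1/2}+2^t\beta)$ without convexity, until these errors reach constant order.

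## 1 INTRODUCTION

Tabular foundation models (TFMs) predict query labels by reading a labeled table in context (Hollmann et al., 2025). Fine-tuning on that table often helps, although its benefit varies across datasets and can be negative (Hulha & Möllers, 2026).

DrTab (Anonymous, 2026) proposes to let the table decide how much adaptation it needs. Its analysis bounds the distance between a cross-fitted gradient and the full-context gradient at the pretrained state, then converts this bound into a guaranteed one-step gain. Its algorithm repeats the diagnosis at every retained state, and its authors leave the reliability of these later diagnoses open. This leads to our question: *How much of a model's correction potential can be recovered from the table that the model will re-read?*

The difficulty is that the objective itself depends on the table. In ordinary stochastic convex optimization, a procedure can avoid overfitting by choosing which rows influence its parameters. Here the best adapter depends on the entire context, so approaching it may leave no row with which to test it.

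We resolve the question for smooth convex losses with bounded gradients, in terms of the per-row context influence $\beta$. **Diagnosis** starts with error of order $N^{-1/2}+\beta$. Along leave-one-out gradient descent, the second term grows linearly with the round, or exponentially without convexity, and no estimator avoids this growth in the worst case. **Revision** nevertheless reaches excess loss $O(N^{-1/2}+\beta^{2/3})$, improving on the $\sqrt\beta$ given by the usual stability argument. **Re-reading** makes this rate unimprovable. We construct a context that recommends many corrections, each consistent with every observed row and each wrong with posterior probability one half.

These are worst-case results about a class of models. They show how far DrTab's assumptions can be taken, and make no claim that a particular pretrained backbone exhibits the hard behavior.

## 2 Preliminaries

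**Context model.** Let $\mathcal D=(Z_1,\dots,Z_N)\sim P^N$. Following Appendix A.2 of Anonymous (2026), a context $C$ acts through the summary $\mu_C=|C|^{-1}\sum_{z\in C}\psi(z)$, where $\|\psi(z)\|\le R$. All norms are Euclidean. An adapter $w\in\mathbb R^p$ has loss $f(w,a,z)$ on query $z$ under summary $a$. Its gradient $U=\nabla_wf$ satisfies

$$\|U(w,a,z)\|\le B,\qquad \|U(w,a,z)-U(w',a',z)\|\le L\|w-w'\|+\Lambda\|a-a'\| \tag{1}$$

for all adapters, summaries, and queries. We call $(\psi,f)$ a *model*. It is *convex* if every $f(\cdot,a,z)$ is convex.

Condition (1) extends DrTab's fixed-state conditions to all states and imposes smoothness on each query loss. The same $f$ serves all context sizes, so DrTab's size discrepancy $b_{m,N}$ is zero. These requirements restrict the upper bounds and strengthen the lower bounds.

**Residual headroom.** Adapters are chosen from $\mathcal W=\{w:\|w\|\le\rho\}$. The full-context objective, and the headroom left by an output $\widehat w$, are

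$$\mathcal J_{\mathcal D}(w)=\mathbb E_{Z}f(w,\mu_{\mathcal D},Z),\qquad \operatorname{Res}(\widehat w)=\mathbb E\Big[\mathcal J_{\mathcal D}(\widehat w)-\min_{w\in\mathcal W}\mathcal J_{\mathcal D}(w)\Big].$$

Here $Z\sim P$ is a fresh query. Procedures and estimators know the model and the table, but not $P$. They may use randomness and unlimited computation.

Replacing one row of the full context changes $U$ by at most $\beta=2\Lambda R/N$. Throughout, we assume

$$B/N\le\beta\le H:=\min\{B,L\rho\},\qquad\text{and set}\qquad \omega=\min\big\{\sqrt{B\beta},\ (L\rho\beta^2)^{1/3}\big\}. \tag{2}$$

In this range, $\beta\le\omega\le L\rho$.

**Cross-fitted revision.** Fix $K\ge2$ equal folds independently of the data, and let $C(i)$ be the complement of the fold containing row $i$. We study the loop

$$\widehat{\mathcal J}(w)=\frac1N\sum_{i=1}^Nf(w,\mu_{C(i)},Z_i),\qquad w_0=0,\qquad w_{t+1}=\operatorname{Proj}_{\mathcal W}\Big(w_t-\tfrac1L\nabla\widehat{\mathcal J}(w_t)\Big). \tag{3}$$

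It uses DrTab's evidence with plain gradient steps in place of Adam and candidate screening. Proofs appear in Appendix A, and Appendix B discusses earlier work.

## 3 Limits of Diagnosing, Revising, and Re-reading

### 3.1 Diagnose: Accuracy Across Rounds

DrTab's error bound at $t=0$ contains a context term of order $\Lambda R/\sqrt N\asymp\beta\sqrt N$. With leave-one-out evidence, the correct order is $\beta$. The next theorem also determines how it changes during adaptation.

**Theorem 1 (Optimal accuracy of repeated diagnosis).** *Assume (1) and (2), and let $K=N\ge72$. Put $\kappa_t=t+1$ for the class of convex models and $\kappa_t=2^t$ for the class of all models. For every model in the class, every $P$, and every $t\ge0$,*

$$\mathbb E\big\|\nabla\widehat{\mathcal J}(w_t)-\nabla\mathcal J_{\mathcal D}(w_t)\big\|\le \frac B{\sqrt N}+9\kappa_t\beta .$$

*If $\kappa_t\beta\le H$, the class contains a model on which every estimator $\widehat g$ satisfies, for some $P$,*

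$$\mathbb E\big\|\widehat g-\nabla\mathcal J_{\mathcal D}(w_t)\big\|\ge c_0\Big(\frac B{\sqrt N}+\kappa_t\beta\Big),$$

*where $c_0\in(0,1/2]$ is universal.*

The upper bound follows from known stability methods. The contribution is the lower bound, which covers alternate partitions, resampling, and any other analysis of the table. Without convexity, the worst-case error reaches order $H$ after about $\log_2(H/\beta)$ rounds.

### 3.2 Revise: Headroom That Can Be Recovered

Balancing the optimization error $L\rho^2/T$ against $\rho$ times the diagnostic error suggests a rate proportional to $\sqrt\beta$. Smooth convex revision does better, because the instability of its iterates enters the excess loss only quadratically.

**Theorem 2 (Attainable residual headroom).** *Assume (1) and (2), and put $\beta_K=\beta\sqrt{N/(K-1)}$. For every convex model, every $P$, and every $T\ge1$,*

$$\operatorname{Res}(w_T)\le\frac{4\rho B}{\sqrt N}+10\rho\beta_K+\frac{7L\rho^2}{T}+\min\Big\{\frac{6BT\beta}{L},\ \frac{31T^2\beta^2}{L}\Big\}. \tag{4}$$

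*If $\beta_K\le2\omega$, which always holds for $K=N$, then $T=\lceil L\rho/\omega\rceil$ gives*

$$\operatorname{Res}(w_T)\le 4\rho B/\sqrt N+151\rho\omega .$$

The theorem needs no low-noise condition and does not depend on the adapter dimension.

### 3.3 Re-read: Headroom That No Procedure Can Recover

Our main result shows that $\omega$ is a limit on the information in the table.

**Theorem 3 (The price of re-reading).** *For all parameters satisfying (2), there is a convex model satisfying (1), with $p\le201N$, on which every procedure with output $\widehat w\in\mathcal W$ has, for some $P$,*

$$\operatorname{Res}(\widehat w)\ge c\rho\Big(\frac B{\sqrt N}+\min\big\{\sqrt{B\beta},\ (L\rho\beta^2)^{1/3}\big\}\Big), \tag{5}$$

*where $c>0$ is universal. By Theorem 2, this is the minimax rate over convex models.*

**Origin of the exponent.** The construction divides the population into $q$ groups and gives each an adapter block of radius $\rho/\sqrt q$. In each of a constant fraction of the groups, the context recommends one of two rules that fit all observed rows. A row affects only its own group's recommendation, so every recommendation can be rewarded with slope of order $\beta$. The total loss at stake is then of order $\rho\beta\sqrt q$.

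A fresh query visits a given group with probability $1/q$. Offsetting the reward for a false rule therefore requires query gradients of order $\beta q$ and curvature of order $\beta q^{3/2}/\rho$. The bounds $B$ and $L$ permit $q\asymp(\omega/\beta)^2$, which gives (5).

## 4 Consequences

We apply the results to three questions: **(RQ1)** Can steady diagnostics conceal harmful revision? **(RQ2)** Should revision stop when the gradient certificate expires? **(RQ3)** When does re-reading change the rate?

### 4.1 RQ1: Can Steady Diagnostics Conceal Harmful Revision?

**Proposition 1 (Harm with unchanged evidence).** *Assume (2), $K=N\ge72$, $t\ge18432$, and $(t+1)\beta\le H$. There are a convex model satisfying (1) and a distribution $P$ for which every probe gradient $U(w,\mu_{C(i)},Z_i)$ is the same at $w=w_0,\dots,w_t$, while*

$$\mathbb E\big[\mathcal J_{\mathcal D}(w_t)-\mathcal J_{\mathcal D}(0)\big]\ge2^{-26}\,t^2\beta^2/L .$$

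In this example, gradient energy, evidence disagreement, and all inner products between slice gradients keep their initial values. The revised model is nevertheless worse than the frozen one in expectation, by an amount of the same order as the quadratic term in (4). We have not optimized the constants.

### 4.2 RQ2: Should Revision Stop When the Certificate Expires?

DrTab's one-step theorem requires the observed gradient norm to exceed its error bound. Using this requirement as a stopping rule, with worst-case error bounds, can lose a polynomial factor.

**Corollary 1 (Cost of stopping at the certificate).** *Assume (2) and $K=N\ge72$. Let $\epsilon_t$ be deterministic numbers that bound the expected error of $\nabla\widehat{\mathcal J}(w_t)$ for all convex models satisfying (1) and all $P$. Stop (3) at the first $t$ with $\|\nabla\widehat{\mathcal J}(w_t)\|\le\epsilon_t$. On some such model, the residual headroom is at least $c_0\rho\sqrt{H\beta}/4$.*

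### 4.3 RQ3: When Does Re-reading Change the Rate?

Set $B=L=\rho=1$. The classical rate $N^{-1/2}$ is attainable exactly when $\beta=O(N^{-3/4})$. The first diagnosis keeps that accuracy over the wider range $\beta=O(N^{-1/2})$. Table 1 shows the resulting separation.

Table 1: Worst-case orders for convex models with $B=L=\rho=1$ and $K=N$.

| Quantity | General $\beta$ | $\beta=N^{-1/2}$ |
|---|---|---|
| Leading term of DrTab's first-round error bound | $N^{-1/2}+\beta\sqrt N$ | $1$ |
| Optimal first-round error | $N^{-1/2}+\beta$ | $N^{-1/2}$ |
| Residual after stopping at the certificate | at least $\beta^{1/2}$ | at least $N^{-1/4}$ |
| **Optimal residual headroom** | $N^{-1/2}+\beta^{2/3}$ | $N^{-1/3}$ |

## 5 Conclusion

We determined the minimax residual headroom for smooth convex adaptation of a model that re-reads its training table, together with the optimal accuracy of repeated gradient diagnosis. Our hard models use up to linearly many adapter parameters and depend nonlinearly on the context summary. We do not determine the rates in small dimension, or under an additional small bound on curvature in the summary. The optimal guarantee for nonconvex revision also remains open.

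## A Mathematical Support for the Results

### A.1 Stability of the revision loop

We use three standard facts about a convex $L$-smooth function $g$ on $\mathbb R^p$.

- **(F1)** $\|\nabla g(w)-\nabla g(u)\|^2\le2L[g(w)-g(u)-\langle\nabla g(u),w-u\rangle]$ (Nesterov, 2004, Theorem 2.1.5).
- **(F2)** The map $w\mapsto w-\nabla g(w)/L$ is nonexpansive (Hardt et al., 2016).
- **(F3)** From $w_0=0$, projected gradient descent with step $1/L$ gives $g(w_T)\le\min_{\mathcal W}g+L\rho^2/(2T)$ (Beck & Teboulle, 2009, Theorem 3.1).

Let $\mathcal D^i$ be the table with $Z_i$ replaced by an independent copy. A superscript $i$ marks quantities computed from $\mathcal D^i$. In particular, $\mu^i=\mu_{\mathcal D^i}$.

Replacing row $i$ changes its own term in $\nabla\widehat{\mathcal J}$ by at most $2B/N$. It moves the summary in each of $N-N/K$ other terms by at most $2R/(N-N/K)$. The total change is thus at most $2B/N+\beta\le3\beta$. A projected gradient step is 1-Lipschitz for convex models by (F2), and 2-Lipschitz in general. Induction gives

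$$\|w_t-w_t^i\|\le3(\kappa_t-1)\beta/L. \tag{6}$$

The next lemma is a vector form of the second-moment bound of Feldman & Vondrák (2018).

**Lemma 1.** *Suppose $\|V(\mathcal D,z)\|\le B$, and $\mathbb E_Z\|V(\mathcal D,Z)-V(\mathcal D',Z)\|^2\le s^2$ whenever the tables differ in one row. Put $\xi_i=V(\mathcal D^i,Z_i)-\mathbb E_ZV(\mathcal D^i,Z)$ and $\bar\xi=N^{-1}\sum_i\xi_i$. Then $\mathbb E\|\bar\xi\|\le B/\sqrt N+s$.*

*Proof.* Let $\mathbb E_j$ average over $Z_j$ alone. Since $\mathbb E_i\xi_i=0$, for $i\ne j$ we have

$$\mathbb E\langle\xi_i,\xi_j\rangle=\mathbb E\langle\xi_i-\mathbb E_j\xi_i,\ \xi_j-\mathbb E_i\xi_j\rangle .$$

Resampling $Z_j$ changes $\xi_i$ by a vector with second moment at most $s^2$, so $\mathbb E\|\xi_i-\mathbb E_j\xi_i\|^2\le s^2/2$. Cauchy–Schwarz and $\mathbb E\|\xi_i\|^2\le B^2$ give $\mathbb E\|\bar\xi\|^2\le B^2/N+s^2/2$. □

**Proof of the upper bound in Theorem 1.** Take $V(\mathcal D,z)=U(w_t,\mu_{\mathcal D},z)$. By (1) and (6), replacing a row changes $V$ by at most $s=3\kappa_t\beta$. Hence $\mathbb E_ZV(\mathcal D^i,Z)$ is within $s$ of $\nabla\mathcal J_{\mathcal D}(w_t)$. For $K=N$ we have $\|\mu^i-\mu_{C(i)}\|\le2R/N$, so $U(w_t,\mu_{C(i)},Z_i)$ is within $s$ of $V(\mathcal D^i,Z_i)$. The error is therefore at most $\|\bar\xi\|+2s$, and Lemma 1 finishes the proof. □

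### A.2 Attainable residual headroom

**Proof of Theorem 2.** Put $\lambda=L/T$ and $\delta=3T\beta/L$. For the analysis only, define

$$G_a(v)=\mathbb E_Zf(v,a,Z)+\tfrac\lambda2\|v\|^2,\qquad u(a)=\arg\min_{v\in\mathcal W}G_a(v).$$

Write $w=w_T$, $u=u(\mu_{\mathcal D})$, and $\Delta=\mathbb E[G_{\mu_{\mathcal D}}(w)-G_{\mu_{\mathcal D}}(u)]$. Then $\operatorname{Res}(w)\le\Delta+\lambda\rho^2/2$.

*Stability of the comparator.* Average (F1) over $Z$ and use first-order optimality of $u(a)$. For all $v\in\mathcal W$,

$$\mathbb E_Z\|U(v,a,Z)-U(u(a),a,Z)\|^2\le2L\,[G_a(v)-G_a(u(a))]. \tag{7}$$

Let $a,a'$ summarize tables that differ in one row, and put $x=\|u(a)-u(a')\|$. The function $G_a-G_{a'}$ is $\beta$-Lipschitz. Strong convexity of $G_a$ and $G_{a'}$ gives

$$\tfrac\lambda2x^2\le G_a(u(a'))-G_a(u(a))\le\beta x-\tfrac\lambda2x^2\le\frac{\beta^2}{2\lambda}.$$

Thus $x\le\beta/\lambda\le\delta$. By (7) and (1), the map $V(\mathcal D,z)=U(u,\mu_{\mathcal D},z)$ satisfies Lemma 1 with

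$$s=\beta\big(1+\sqrt{L/\lambda}\big)=\beta(1+\sqrt T).$$

*Replacement inequality.* Let $f_i=f(\cdot,\mu^i,Z_i)$. Since $Z_i$ is independent of $\mathcal D^i$,

$$\mathbb E[\mathcal J_{\mathcal D}(w)-\mathcal J_{\mathcal D}(u)]=\frac1N\sum_i\mathbb E[f_i(w^i)-f_i(u^i)].$$

Independence of the rows gives $\mathbb E\|\mu^i-\mu_{C(i)}\|^2\le R^2/(N(K-1))$, so $\Lambda\,\mathbb E\|\mu^i-\mu_{C(i)}\|\le\beta_K/2$. Using $\|w-u\|\le2\rho$ and then (F3),

$$\frac1N\sum_i\mathbb E[f_i(w)-f_i(u)]\le\mathbb E[\widehat{\mathcal J}(w)-\widehat{\mathcal J}(u)]+\rho\beta_K\le\frac{\lambda\rho^2}2+\rho\beta_K .$$

The regularizer contributes at most another $\lambda\rho^2/2$ to $\Delta$. Consequently,

$$\Delta\le\lambda\rho^2+\rho\beta_K+\frac1N\sum_i\mathbb EX_i,\qquad X_i=f_i(w^i)-f_i(w)+f_i(u)-f_i(u^i). \tag{8}$$

Both $\|w-w^i\|$ and $\|u-u^i\|$ are at most $\delta$. Hence $X_i\le2B\delta$, which proves (4) with the first entry of the minimum.

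*Averaging the first-order term.* Put $d=w-u$ and $g_i=\nabla f_i(u^i)=V(\mathcal D^i,Z_i)$. Apply convexity at $w^i$ to the first difference in $X_i$, and smoothness at $u^i$ to the second:

$$X_i\le\langle g_i,d^i-d\rangle+\delta\|\nabla f_i(w^i)-g_i\|+\tfrac L2\delta^2 .$$

By (7), the middle term has expectation at most $\delta\sqrt{2L\Delta}\le\Delta/2+L\delta^2$.

For the first term, let $h=\mathbb E_ZV(\mathcal D,Z)$, so that $g_i=h^i+\xi_i$. The pair $(\mathcal D,\mathcal D^i)$ is exchangeable, $\|h^i-h\|\le s$, and $\|d\|\le2\rho$. Therefore

$$\mathbb E\langle h^i,d^i-d\rangle=\tfrac12\mathbb E\langle h^i-h,d^i-d\rangle\le2\rho s.$$

Also $\mathbb E\langle\xi_i,d^i\rangle=0$, because $\xi_i$ is centered given $\mathcal D^i$. Lemma 1 yields

$$\frac1N\sum_i\mathbb E\langle\xi_i,d^i-d\rangle=-\mathbb E\langle\bar\xi,d\rangle\le2\rho\big(B/\sqrt N+s\big).$$

Substituting in (8) and rearranging,

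$$\Delta\le2\lambda\rho^2+2\rho\beta_K+4\rho B/\sqrt N+8\rho s+3L\delta^2 .$$

Now use $\beta\le\beta_K$, $3L\delta^2=27T^2\beta^2/L$, and $8\rho\beta\sqrt T\le4L\rho^2/T+4T^2\beta^2/L$. This proves (4) with the second entry.

Finally, $L\rho/\omega\le\lceil L\rho/\omega\rceil\le2L\rho/\omega$. For this choice of $T$ and $\beta_K\le2\omega$, the last three terms of (4) are at most $20\rho\omega$, $7\rho\omega$, and $124\rho\omega$. □

### A.3 A family of hard models

The construction has three parameters: a number of groups $1\le q\le N$, a radius $r>0$, and a curvature $\ell>0$. Put $\eta=\beta/256$ and $m=\lceil2N/q\rceil\le3N/q$.

**Tasks.** A task specifies a vector $\theta_{j,d}\in\mathbb F_2^d$ for each group $j\le q$ and level $1\le d\le m$. A row is $z=(j,x,y)\in[q]\times\mathbb F_2^m\times\mathbb F_2^m$. Here $j$ and $x$ are independent and uniform, and

$$y_d=\langle x_{1:d},\theta_{j,d}\rangle\pmod 2\qquad(1\le d\le m).$$

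We draw all $\theta_{j,d}$ independently and uniformly. A lower bound that holds on average over this prior holds for some task.

**Rules.** A *rule* is an element of the disjoint union $\bigsqcup_{d=1}^m\mathbb F_2^d$. A row $(j,x,y)$ *refutes* $k\in\mathbb F_2^d$ if $\langle x_{1:d},k\rangle\ne y_d$. A fresh row of group $j$ never refutes $\theta_{j,d}$, and refutes each other rule of level $d$ with probability $1/2$.

Call a multiset $S$ of $n$ rows from one group *critical* if $0\le n<m$ and their prefixes $x_{1:n+1}$ are linearly independent. Exactly two rules of level $n+1$ are then unrefuted by $S$. Let $k(S)$ be the lexicographically first. Group $j$ of the table is critical if its rows form a critical multiset $S_j$, and its *recommendation* is then $k_j=k(S_j)$.

**Lemma 2.** *Each group is critical with probability at least $1/4$. Given the table, the recommendation of a critical group is the true rule of its level with probability exactly $1/2$.*

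*Proof.* By Markov's inequality, the group has fewer than $m$ rows with probability at least $1/2$. Given that it has $n<m$ rows, their prefixes are dependent with probability at most $\sum_{i=0}^{n-1}2^{i-n-1}<1/2$. The posterior of each $\theta_{j,d}$ is uniform on the level-$d$ rules unrefuted by group $j$. □

**Rule directions.** Assign to each rule a unit vector $c_k\in\mathbb R^{67m}$ so that $\langle c_k,c_{k'}\rangle\le1/4$ for $k\ne k'$. Such vectors exist. For normalized random sign vectors, Hoeffding's inequality bounds each pair's failure probability by $e^{-67m/32}<2^{-3m}$, and there are fewer than $2^{3m}$ pairs. An adapter is $w=(v_1,\dots,v_q)$ with $v_j\in\mathbb R^{67m}$, so $p\le201N$.

**Reading the context.** Let $\psi(z)=Re_z$, with one coordinate for each possible row. Let $a_j$ denote the coordinates of $a$ belonging to group $j$, and identify multisets with their count vectors. Define

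$$\chi(v)=(1-4\|v\|^2)_+^2,\qquad \Phi_j(a)=\sum_{S\text{ critical in group }j}\chi(Na_j/R-S)\,c_{k(S)},\qquad \Phi=(\Phi_1,\dots,\Phi_q).$$

Distinct count vectors are at distance at least one, so at most one summand is nonzero and $\|\Phi_j\|\le1$. Moreover, $\Phi_j(\mu_{\mathcal D})$ equals $c_{k_j}$ for a critical group and zero otherwise.

The gradient $\nabla\chi(v)=-16(1-4\|v\|^2)_+v$ has norm at most 4, is 32-Lipschitz, and vanishes on the boundary of its support. Different groups use disjoint input and output coordinates. Hence $\Phi$ is $4N/R$-Lipschitz and its Jacobian is $32N^2/R^2$-Lipschitz.

**The loss.** For $s\ge0$, let $\varphi_{\ell,b}(s)$ equal $\ell s^2/2$ when $s\le b$ and $\ell b(s-b/2)$ otherwise. For a nonempty closed convex set $A$, the function $\varphi_{\ell,b}(\operatorname{dist}(\cdot,A))$ is the Moreau envelope of $\ell b\operatorname{dist}(\cdot,A)$ with parameter $1/\ell$. It is therefore convex, $\ell$-smooth, and $\ell b$-Lipschitz. Write $\varphi=\varphi_{\ell,r/2}$. For a row $z$ of group $j$, put

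$$A_z=\{v:\langle v,c_k\rangle\le r/2\text{ for every rule }k\text{ refuted by }z\},$$

$$f(w,a,z)=\varphi(\operatorname{dist}(v_j,A_z))-\eta\langle w,\Phi(a)\rangle. \tag{9}$$

This model is convex. Since $4\eta N/R\le\Lambda$, it satisfies (1) whenever

$$\ell\le L,\qquad \ell r/2+\eta\sqrt q\le B. \tag{10}$$

DrTab additionally assumes that the mean gradient has an $M$-Lipschitz Jacobian in the summary. That holds here with $M=32\eta N^2/R^2$, which contributes at most $\beta/8$ to its error bound when $K=N$.

**The full-context objective.** Let $\Pi_j(v)=\mathbb E_Z[\mathbf 1\{Z\text{ is in group }j\}\,\varphi(\operatorname{dist}(v,A_Z))]$. This function is nonnegative and convex, and it vanishes for $\|v\|\le r/2$. We have

$$\mathcal J_{\mathcal D}(w)=\sum_{j=1}^q\big[\Pi_j(v_j)-\eta\langle v_j,\Phi_j(\mu_{\mathcal D})\rangle\big]. \tag{11}$$

For a critical group, the definitions give two cases:

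$$k_j\text{ true:}\quad \Pi_j(v)=0\ \text{ whenever }\langle v,c_k\rangle\le r/2\text{ for all }k\ne k_j; \tag{12}$$

$$k_j\text{ false:}\quad \Pi_j(v)\ge\frac1{2q}\,\varphi\big((\langle v,c_{k_j}\rangle-r/2)_+\big)\ \text{ for all }v. \tag{13}$$

### A.4 The lower bound on revision

**Proof of Theorem 3.** It suffices to prove each term of (5) with its own model and then use the model for the larger term.

*The context term.* Choose

$$q=\lfloor(\omega/\beta)^2\rfloor=\big\lfloor\min\{B/\beta,(L\rho/\beta)^{2/3}\}\big\rfloor,\qquad r=\rho/\sqrt q,\qquad \ell=\beta q/r .$$

By (2), $1\le q\le N$. Also $\ell=\beta q^{3/2}/\rho\le L$ and $\ell r=\beta q\le B$, so (10) holds.

Condition on the table and the procedure's random seed. In a critical group, let $\tau=(\langle\widehat v_j,c_{k_j}\rangle-r/2)_+$, where $\widehat v_j$ is the corresponding block of $\widehat w$. By Lemma 2 and (13), the posterior mean of the group's term in (11) is at least

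$$-\frac{\eta r}2-\eta\tau+\frac{\varphi(\tau)}{4q}\ \ge\ -\frac{\eta r}2-\frac{2q\eta^2}{\ell}\ =\ -\frac{65}{128}\eta r .$$

The inequality holds because the left side is convex in $\tau$ and stationary at $\tau=4q\eta/\ell=r/64$. Every noncritical group contributes at least zero.

Now define a comparator that knows the task. It uses $rc_{k_j}$ for a true recommendation, $rc_{k_j}/2$ for a false one, and zero in a noncritical group. It belongs to $\mathcal W$ and has $\Pi_j=0$ in every group. Its posterior mean loss in a critical group is $-3\eta r/4$.

Each critical group thus contributes at least $31\eta r/128>\eta r/5$ to the expected gap. By Lemma 2 and $\sqrt q\ge\omega/(\sqrt2\beta)$, the prior average of $\operatorname{Res}(\widehat w)$ is at least

$$\frac q4\cdot\frac{\eta r}5=\frac{\rho\beta\sqrt q}{5120}\ge\frac{\rho\omega}{8000}.$$

*The sampling term.* This is the classical two-point argument. Take $p=1$, $z\in\{\pm1\}$, and $f=Bwz$, with $\mathbb EZ=\pm\varepsilon$ and $\varepsilon=1/(4\sqrt N)$. The two table distributions have Kullback–Leibler divergence $N\varepsilon\log\frac{1+\varepsilon}{1-\varepsilon}\le1/6$. By Pinsker's inequality, their total variation distance is below $1/2$. Averaged over the two signs, every procedure therefore has residual at least $\rho B\varepsilon/2$. Likewise, every estimator of the constant gradient $\pm B\varepsilon$ has expected error at least $B\varepsilon/2$. □

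### A.5 The lower bound on diagnosis and its consequences

**Proof of the lower bound in Theorem 1.** The two-point model supplies the term $B/\sqrt N$ at every round. It remains to obtain $\kappa_t\beta$.

*The initial state.* For $t=0$, use the tasks of Appendix A.3 with $q=1$, a scalar adapter, and the linear loss

$$f(w,a,z)=\eta w\sum_{S\text{ critical}}\chi(Na/R-S)\big(\mathbf 1\{z\text{ refutes }k(S)\}-\tfrac14\big).$$

This model satisfies (1). On a critical table, its full-context gradient is $\pm\eta/4$ with equal posterior probabilities. By Lemma 2, every estimator has expected error at least $\eta/16$.

*Later states.* For $t\ge1$, use (9) with

$$q=72,\qquad \ell=L,\qquad r=(\kappa_t-1)\eta/L .$$

For the class of all models, also subtract $\varphi_{L,9r}(\|w\|)$. A difference of two convex $L$-smooth functions is $L$-smooth. In both cases the gradient norm is at most $10Lr+9\eta\le\kappa_t\beta\le B$, so (1) holds. We also have $9r\le\kappa_t\beta/L\le\rho$.

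*The cross-fitted direction.* Put $\widehat\Phi=N^{-1}\sum_i\Phi(\mu_{C(i)})$. We claim that for every table and group,

$$\|\widehat\Phi_j\|\le1,\qquad \|\widehat\Phi_j-\Phi_j(\mu_{\mathcal D})\|\le\tfrac14. \tag{14}$$

The first bound is immediate. For the second, let group $j$ contain $n$ rows.

If $n>m$, every leave-one-out context has at least $m$ rows of that group. Its count vector exceeds each critical count vector by at least one in some coordinate. This remains true after multiplication by $N/(N-1)$, so $\widehat\Phi_j=\Phi_j(\mu_{\mathcal D})=0$. If $n=0$, all the contexts give the same value of $\Phi_j$.

If $1\le n\le m$, deleting a row outside the group moves $Na_j/R$ by at most $n/(N-1)$, and there are at most $N-1$ such rows. Deleting a row inside the group changes $\Phi_j$ by at most 2. The average change is at most $4n/N+2n/N\le18/q=1/4$, which proves (14).

*The trajectory.* By (14), for $0\le\tau\le r$ we have $\langle\tau\widehat\Phi_j,c_k\rangle\le r/2$ for every rule other than group $j$'s recommendation. No table row refutes its own group's recommendation. The distance penalty in (9) and its gradient therefore vanish on every table row at $w=\tau\widehat\Phi$. These points have norm less than $9r$ and so belong to $\mathcal W$.

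Along this segment, an update is $w\mapsto w+\eta\widehat\Phi/L$ in the convex model and $w\mapsto2w+\eta\widehat\Phi/L$ in the other. By induction,

$$w_{t'}=(\kappa_{t'}-1)\eta\widehat\Phi/L\quad(0\le t'\le t),\qquad\text{so}\qquad w_t=r\widehat\Phi. \tag{15}$$

*The undetermined gradient.* Suppose group $j$ is critical. The $j$th block of $\nabla\mathcal J_{\mathcal D}(w_t)$ is $\nabla\Pi_j(r\widehat\Phi_j)$ plus a vector determined by the table. If $k_j$ is true, (12) and $\Pi_j\ge0$ give $\nabla\Pi_j(r\widehat\Phi_j)=0$. If $k_j$ is false, (13) and (14) give

$$\Pi_j(r\widehat\Phi_j)\ge\frac{\varphi(r/4)}{2q}=\frac{Lr^2}{64q}. \tag{16}$$

Convexity and $\Pi_j(0)=0$ then imply $\|\nabla\Pi_j(r\widehat\Phi_j)\|\ge Lr/(64q)$.

The two cases are equally likely given the table. By the triangle inequality, every estimator has posterior mean error at least $Lr/(128q)$. Group 1 is critical with probability at least $1/4$, so the expected error is at least $(\kappa_t-1)\eta/(512q)$. Since $q=72$ and $\kappa_t\ge2$, this is at least a universal multiple of $\kappa_t\beta$. □

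**Proof of Proposition 1.** Use the convex model above. Along (15), probe $i$ has the constant gradient $-\eta\Phi(\mu_{C(i)})$. Since $Lr=t\eta\ge256q\eta$, Lemma 2 and (16) show that a critical group's term in $\mathcal J_{\mathcal D}(w_t)$ has posterior mean at least

$$\frac{Lr^2}{128q}-\eta r\ge\frac{Lr^2}{256q}.$$

Noncritical groups contribute at least zero, and $\mathcal J_{\mathcal D}(0)=0$. The expected number of critical groups is at least $q/4$. The prior average of the increase is thus at least $Lr^2/1024=2^{-26}t^2\beta^2/L$. □

**Proof of Corollary 1.** Let $n=\lfloor\sqrt{H/\beta}\rfloor\ge1$. Since $n\beta\le H$, Theorem 1 gives $\epsilon_{n-1}\ge c_0n\beta$. Consider the scalar loss $f(w,a,z)=-c_0n\beta w$, which satisfies (1). The loop stops by round $n-1$, at a point $w\le c_0n^2\beta/L\le\rho/2$. The minimizer is $\rho$, so the residual is at least $c_0n\beta\rho/2\ge c_0\rho\sqrt{H\beta}/4$. □

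## B Related Work

**Diagnosing task-time adaptation.** The context model, the full-context objective, and the question of reliability across rounds come from Anonymous (2026). DP Technology (2026) identifies bias caused by a row's two roles as query and context, and certifies gains using blinded evaluation. Those guarantees show that some improvement is achieved, whereas Theorem 3 limits how much can be achieved. It covers blinded or held-out selection of an adapter, but does not address ensembles of predictions outside the adapter family.

**Stability and generalization.** Bound (6) follows Hardt et al. (2016). Feldman & Vondrák (2018) and Bousquet et al. (2020) developed the concentration methods behind Lemma 1. Nguyen-Cung & Nguyen (2026) give sharp Hilbert-space versions, which also imply the upper half of Theorem 1 up to constants. Their lower bounds concern the gap between empirical and population averages, while ours cover all estimators.

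Foster et al. (2019) prove generalization bounds for stable sample-dependent hypothesis sets, the closest general framework to ours. The usual stability argument gives the $\sqrt{B\beta}$ branch of Theorem 2. Lei & Ying (2020) and Nikolakakis et al. (2022) exploit squared stability for fixed smooth losses, with improved rates when the loss is small. Our proof instead averages the first-order term around a context-dependent comparator. Inequality (7) is the variance bound familiar from Johnson & Zhang (2013).

**Lower-bound constructions.** Parities with a few surviving hypotheses were used by Elder (2016) for Bayesian adaptive data analysis and by Gastpar et al. (2024) for risk estimation. Placing convex penalties along nearly orthogonal directions follows Feldman (2016), building on Shalev-Shwartz et al. (2010). Those convex examples defeat empirical risk minimizers, while other procedures still attain $N^{-1/2}$. Our construction adds a smooth context map that rewards an undecided rule in many groups at once. This makes the obstruction apply to every procedure and determines its dependence on $\beta$.
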